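# Learning a Hidden Hypergraph by Random Thinning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to reconstruct a hypergraph from edge-detecting queries, each of which reveals whether a chosen vertex set contains an edge. Angluin and Chen (2006) proved that $O(2^{4r}m\cdot poly(r,\log n))$ queries, asked in $O(\min(2^r(\log m+r)^2,(\log m+r)^3))$ rounds, suffice with high probability for an $r$-uniform hypergraph with $n$ vertices and an unknown number $m$ of edges. We give a short proof whose only outside tool is the Chernoff bound. The learner repeatedly replaces each set that contains an edge by random subsets of it, at a rate that keeps the expected number of sets containing each edge constant. The proof gives the stronger bounds of $m\cdot poly(r,\log n)$ queries and $O(r\log 2m)$ rounds. If edge sizes may differ by $\Delta$, the method uses $2^{O(\Delta)}m^{1+\Delta/2}\cdot poly(r,\log n)$ queries and $O((1+\Delta)r\log 2m)$ rounds.

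**Keywords:** query learning, hypergraph, adaptive rounds, branching process, group testing

## 1. Introduction

Let $H=(V,E)$ be a hypergraph with $n$ vertices and $m$ edges. Its *dimension* is its largest edge size, and it is *$r$-uniform* when every edge has $r$ vertices. A learner who knows $V$ must determine $E$. For any $S\subseteq V$ it may ask the *edge-detecting query*

$$Q(S)=\begin{cases}1&\text{if } e\subseteq S \text{ for some } e\in E,\\ 0&\text{otherwise.}\end{cases}$$

Such a query models a laboratory test that reports whether anything in a mixture of substances reacts. Since many tests can be run at once, one counts both the queries and the *rounds*, where the queries of a round may depend only on the answers from earlier rounds.

The main theorem of Angluin and Chen (2006, Theorem 21) states that an $r$-uniform hypergraph can be learned with probability at least $1-\delta$, without knowledge of $m$, using

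$$O\big(2^{4r}m\cdot poly(r,\log n,\log\tfrac1\delta)\big)\ \text{queries in}\ O\big(\min(2^r(\log m+r)^2,(\log m+r)^3)\big)\ \text{rounds}.\tag{1}$$

Their algorithm samples around every subset of every edge found so far, at rates determined by degrees, and applies a parallel edge-finding routine to the samples. Its analysis follows three quantities for each such subset: a discovery probability, a threshold probability and a contribution counter.

The shortest earlier argument we know for a query bound linear in $m$ is that of Meeks (2019), who states the problem as one of enumerating witnesses; see also Dell et al. (2022). She colors the vertices with $r$ colors using a perfect hash family, halves each color class at random, and recurses on those of the $2^r$ combinations of halves that contain an edge. This takes $2^{O(r)}m\log^2 n$ queries in expectation. The recursion has depth about $\log n$, so it does not give the round bound in (1). Balkanski et al. (2022) ask which hypergraphs can be learned without exponential dependence on the edge size, and achieve this for hypermatchings and for near-uniform hypergraphs of bounded degree. Their method is to find, for each edge, a set that contains that edge and no other.

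In this paper we prove (1) in the stronger form of $m\cdot poly(r,\log n,\log\frac1\delta)$ queries and $3r\lceil\log 2m\rceil$ rounds. We know of no earlier query bound for all uniform hypergraphs that is polynomial in both $m$ and $r$. We have not tried to minimize the degree of the polynomial.

The idea is to replace each set that contains an edge by $B$ random subsets, each of which keeps a vertex with probability $B^{-1/r}$. An edge then passes to one subset on average, while the union of two edges, being larger, passes to fewer. After enough repetitions every edge is still present and no set contains two. The algorithm treats all sets alike, and needs no degrees, colorings or adaptive search for an edge.

Several ingredients come from earlier work. The pruned search tree, and the bound on its size through one expected child per edge, are due to Meeks (2019). We add the observation that independent sampling from sufficiently many roots already keeps every edge alive, so that the coloring and its exponential cost can be dropped. Isolating each edge, and reading off the intersection of the edges in a set, follow Balkanski et al. (2022). We compute that intersection with the superimposed codes of Kautz and Singleton (1964). Running several copies until one halts is a standard device, also used by Angluin and Chen (2006).

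The method extends to the second class that Angluin and Chen consider.

**Definition 1** *For $0\le\Delta<r$, a hypergraph is* $(r,\Delta)$-uniform *if its largest edges have $r$ vertices and its smallest have $r-\Delta$.*

For this class they prove a query bound of $2^{O((1+\Delta/2)r)}m^{1+\Delta/2}\cdot poly(\log n,\log\frac1\delta)$, with $1+\Delta$ times as many rounds as in (1), and they show that the exponent of $m$ is optimal. We recover this upper bound with the first factor reduced to $2^{3\Delta/2}poly(r)$. Reading edges as terms turns both of our results into statements about learning monotone DNF formulas from membership queries.

Section 2 fixes conventions. Section 3 describes the thinning process, and Section 4 shows how to recognize a set with a single edge. Section 5 combines the two to prove the main theorem. Section 6, on which the main theorem does not depend, treats almost uniform hypergraphs.

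## 2. Preliminaries

We assume $n\ge2$, $m\ge1$ and $0<\delta\le1/2$. The learner is given $V$, $r$ and $\delta$ (and $\Delta$ in Section 6), but not $m$. As usual, no edge contains another; for uniform hypergraphs this is automatic. There are at most $n^r$ nonempty sets of at most $r$ vertices, so $m\le n^r$.

A set $S$ is *positive* if $Q(S)=1$. A *$q$-sample* of $S$ is a random subset that keeps each vertex of $S$ independently with probability $q$. Families of sets are counted with multiplicity, and $\log$ has base 2.

We use the Chernoff bound in the following form (Mitzenmacher and Upfal, 2005, Chapter 4). If $X$ is binomial with mean $\lambda$ and $0<t\le\lambda$, then

$$\Pr[\,|X-\lambda|>t\,]\le2\exp(-t^2/(3\lambda)).$$

## 3. A Thinning Forest

**Definition 2** *Let $B\ge4$ be an integer and let $q=B^{-1/r}$. The* $(r,B)$-forest *is the following random forest of vertex sets. Level $0$ consists of $B$ copies of $V$. Every set has $B$ children on the next level, which are independent $q$-samples of it.*

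For $x\subseteq V$, let $Z_d(x)$ be the number of sets on level $d$ that contain $x$. Level $d$ has $B^{d+1}$ sets, each distributed as a $q^d$-sample of $V$. Hence

$$\mathbb E[Z_d(x)]=B^{d+1}q^{d|x|}=Bq^{d(|x|-r)}.\tag{2}$$

**Example 1** *Let $r=2$ and $B=100$, so that $q=1/10$. Level 3 has $10^8$ sets. On average, a given pair of vertices lies in 100 of them, and a given triple lies in 0.1 of them.*

For an $r$-set the counts form a critical branching process. If $B$ is large, the process stays near its starting value for many levels.

**Lemma 3** *Let $e$ be an $r$-set and $D$ a positive integer. With probability at least $1-2D\exp(-B/(18D^2))$, we have $B/2\le Z_d(e)\le3B/2$ for all $d\le D$.*

**Proof** Write $Z_d=Z_d(e)$, and call step $d$ *bad* if $|Z_{d+1}-Z_d|>B/(2D)$. Since $Z_0=B$, the conclusion holds if none of the steps $0,\dots,D-1$ is bad.

Fix $d<D$, condition on levels $0,\dots,d$, and suppose that no earlier step is bad. Then $B/2\le Z_d\le3B/2$. The sets on level $d$ that contain $e$ have $BZ_d$ children, each of which contains $e$ independently with probability $q^r=1/B$. Thus $Z_{d+1}$ is binomial with mean $Z_d$, and step $d$ is bad with probability at most

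$$2\exp\left(-\frac{(B/(2D))^2}{9B/2}\right)=2\exp\left(-\frac{B}{18D^2}\right).$$

Summing over the $D$ possible positions of the first bad step proves the lemma. ■

## 4. Recognizing A Single Edge

The *core* of a positive set $S$ is the intersection of all edges contained in $S$. If $S$ contains just one edge, its core is that edge. If $S$ contains two or more, its core is a proper subset of an edge and so is not positive.

**Lemma 4** *In a hypergraph of dimension at most $r$, the core of any positive set $S$ can be found with one round of $s=\lceil3(r+1)^2\ln n\rceil$ queries.*

**Proof** Consider the pairs $(e,v)$ with $e\subseteq V$, $1\le|e|\le r$ and $v\in V\setminus e$. There are at most $n^{r+1}$ of them. Say that $T$ *separates* $(e,v)$ if $e\subseteq T$ and $v\notin T$. An $\frac r{r+1}$-sample of $V$ separates a given pair with probability at least $(\frac r{r+1})^r\frac1{r+1}>\frac1{3(r+1)}$. So $s$ independent samples leave some pair unseparated with probability less than $n^{r+1}\exp(-\frac{s}{3(r+1)})\le1$. We may therefore fix sets $T_1,\dots,T_s$, depending only on $V$ and $r$, that separate all pairs.

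Query $S\cap T_1,\dots,S\cap T_s$. A vertex of the core lies in every one of these sets that is positive. Any other vertex $v\in S$ is missed by some edge $e\subseteq S$, and if $T_i$ separates $(e,v)$, then $S\cap T_i$ is positive and misses $v$. The answers thus determine the core. ■

## 5. A Linear-Query Algorithm

### 5.1 The Algorithm

The learner explores the positive part of a forest, one level at a time, until no set has more than one edge. Its parameters are

$$k=\lceil\log(2/\delta)\rceil,\qquad D=r\lceil\log(2n^r)\rceil,\qquad B=\lceil18D^2\ln(4kDn^r/\delta)\rceil,\tag{3}$$

and $q=B^{-1/r}$. Each of $k$, $D$ and $B$ is at most $poly(r,\log n,\log\frac1\delta)$.

---
**Algorithm 1** Learning an $r$-uniform hypergraph

Run $k$ independent copies of the following in lockstep. As soon as some copy produces an output, return that output and stop all copies.

1. $\mathcal F\leftarrow B$ copies of $V$.
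2. **for** $d=1,\dots,D$ **do**
3. &emsp;Replace each set in $\mathcal F$ by $B$ independent $q$-samples of it. Query the samples and keep only the positive ones.
4. &emsp;Find the core of each set in $\mathcal F$ by Lemma 4.
5. &emsp;Query the cores. If all are positive, output the set of cores.
6. **end for**

---

### 5.2 Analysis

Imagine that each copy draws its whole $(r,B)$-forest in advance. All ancestors of a positive set are positive, so after iteration $d$ the family $\mathcal F$ consists exactly of the positive sets on level $d$. Put $d^*=r\lceil\log2m\rceil$. Then $d^*\le D$, and since $B\ge4$,

$$Bq^{d^*}=B^{-\lceil\log m\rceil}\le1/m^2.\tag{4}$$

**Lemma 5** *With probability at least $1-\delta$, both of the following hold.*

*(a) In all $k$ forests, $B/2\le Z_d(e)\le3B/2$ for every edge $e$ and every $d\le D$.*

*(b) In at least one forest, no set on level $d^*$ contains two edges.*

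**Proof** By Lemma 3 and (3), part (a) fails with probability at most $kn^r\cdot2D\exp(-B/(18D^2))\le\delta/2$.

The union of two distinct edges has at least $r+1$ vertices. By (2) and (4), the expected number of sets on level $d^*$ of one forest that contain two edges is at most $\binom m2Bq^{d^*}\le1/2$. The forests are independent, so (b) fails with probability at most $2^{-k}\le\delta/2$. ■

**Theorem 6** *Let $H$ be $r$-uniform, with $n$ vertices and $m$ edges. With probability at least $1-\delta$, Algorithm 1 outputs the edge set of $H$ after at most $m\cdot poly(r,\log n,\log\frac1\delta)$ queries and $3r\lceil\log2m\rceil$ rounds.*

**Proof** Assume (a) and (b). By (b), some copy produces an output by iteration $d^*$, and each iteration takes three rounds.

When a copy produces an output, each set in its family $\mathcal F$ contains exactly one edge, which is its core. By the lower bound in (a), every edge lies in some set of $\mathcal F$. The output is therefore $E$.

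Every set in $\mathcal F$ contains an edge, so the upper bound in (a) gives $|\mathcal F|\le3Bm/2$ at the start and at the end of each iteration. The total number of queries is thus at most $kd^*\cdot\frac32Bm\cdot(B+s+1)$. ■

Theorem 6 implies (1), because $r\lceil\log2m\rceil\le2(\log m+r)^2$, and $(\log m+r)^2$ is at most each term of the minimum in (1).

## 6. Learning Almost Uniform Hypergraphs

**Theorem 7** *An $(r,\Delta)$-uniform hypergraph with $n$ vertices and $m$ edges can be learned, with probability at least $1-\delta$, by $2^{3\Delta/2}m^{1+\Delta/2}\cdot poly(r,\log n,\log\frac1\delta)$ queries in $O((1+\Delta)r\log2m)$ rounds.*

### 6.1 The Algorithm

We take three ideas from Section 7 of Angluin and Chen (2006). Edges are dealt with in order of size. Sampling at density about $m^{-1/2}$ avoids the known edges that have two or more vertices outside the edge being sought. A known edge with one vertex outside it is avoided by deleting that vertex.

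First we check that larger edges do not disturb Algorithm 1.

**Lemma 8** *Let $1\le l\le r$, and let $U\subseteq V$ contain $m_U$ edges, all of size at least $l$. There is a procedure LEARN$(U,l,\delta)$ that, with probability at least $1-\delta$, outputs exactly the edges of size $l$ in $U$, using $(1+m_U)\cdot poly(r,\log n,\log\frac1\delta)$ queries and $O(r\log2m)$ rounds.*

**Proof** Query $U$. If it is positive, run Algorithm 1 with copies of $U$ as roots and with $q=B^{-1/l}$, leaving the other parameters unchanged. Keep the outputs of size $l$.

Apply Lemma 3, with $l$ for $r$, to one fixed $l$-subset of each edge in $U$. This gives the upper bound of Lemma 5(a) for all these edges, and the lower bound for those of size $l$. The proof of Lemma 5(b) still applies, since two distinct edges cover at least $l+1$ vertices and (4) remains true when $q$ decreases. Now argue as in Theorem 6, using $|\mathcal F|\le3Bm_U/2$. ■

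Next we remove the smaller edges. Let $K$ be the set of edges of size less than $l$. Say that $S$ *nearly isolates* an $l$-set $e$ if $e\subseteq S$ and $|f\setminus e|=1$ for every $f\in K$ contained in $S$.

**Lemma 9** *From $S$, $K$ and $l$ one can compute, without queries, a family $\mathcal C(S)$ of at most $r2^{\Delta+1}$ subsets of $S$ such that none of them contains a member of $K$, and every $l$-set nearly isolated by $S$ lies in one of them.*

**Proof** Let $K_S=\{f\in K:f\subseteq S\}$. Grow a tree of sets from the root $\emptyset$ as follows. At a node $\chi$, choose $f\in K_S$ with $|f\setminus\chi|\ge2$, if there is one. The sets $\chi\cup(f\setminus\{v\})$, for $v\in f\setminus\chi$, all have the same size. If this size is at most $l$, make them the children of $\chi$. In every other case $\chi$ is a leaf. For each leaf $\chi$ put

$$U_\chi=S\setminus\bigcup_{f\in K_S}(f\setminus\chi),$$

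and let $\mathcal C(S)$ consist of those $U_\chi$ that contain no member of $K$.

If a node has $j$ children, each is larger than it by $j-1$ vertices. Since $j\le2^{j-1}$, induction shows that the subtree at $\chi$ has at most $2^{l-|\chi|}$ leaves. The root has at most $r$ children, each of size at least $r-\Delta-1$, so there are at most $r2^{\Delta+1}$ leaves.

Suppose that $S$ nearly isolates $e$, and let $\chi$ be a largest node contained in $e$. If some $f$ had been chosen at $\chi$, then taking $v$ to be the vertex of $f\setminus e$ would give a child contained in $e$, contrary to maximality. Hence $\chi$ is a leaf and $|f\setminus\chi|\le1$ for all $f\in K_S$, which forces $f\setminus\chi=f\setminus e$. Thus $U_\chi$ contains $e$ and misses a vertex of every $f\in K_S$. ■

Let $\delta'=\delta/(3r)$, and define $k$, $D$ and $B$ by (3) with $\delta'/n^r$ in place of $\delta$. The calls to LEARN set their own parameters.

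---
**Algorithm 2** Learning edges in order of size

1. $K\leftarrow\emptyset$.
2. **for** $l=r-\Delta,\dots,r$ **do**
3. &emsp;Let $q=B^{-1/l}$, and let $h\ge0$ be the least integer with $|K|q^{2h}\le1/2$.
4. &emsp;In $k$ independent $(l,B)$-forests, find the positive sets on level $h$ by repeating line 3 of Algorithm 1.
5. &emsp;Let $\mathcal U$ be the union of the families $\mathcal C(S)$ over these positive sets $S$.
6. &emsp;Run LEARN$(U,l,\delta'/|\mathcal U|)$ for all $U\in\mathcal U$ in parallel, and add the outputs to $K$.
7. **end for**
8. Output $K$.

---

### 6.2 Analysis

Suppose that phase $l$ begins with $K$ equal to the set of edges of size less than $l$. We show that with probability at least $1-3\delta'$ the phase finds exactly the edges of size $l$, in $O(r\log2m)$ rounds and within the query bound of Theorem 7. There are $1+\Delta\le r$ phases, so this suffices. Note that $h\le d^*\le D$ by (4).

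**Counts.** Let $f$ be a set with $|f|\le l$, and put $\mu_f=Bq^{|f|}=q^{|f|-l}$, so that $1\le\mu_f\le B$. Given the levels up to $d$, the count $Z_{d+1}(f)$ is binomial with mean $\mu_fZ_d(f)$. The proof of Lemma 3 therefore applies to $Z_d(f)/\mu_f^d$. At step $d$, the bounds on the mean and the permitted deviation are all multiplied by $\mu_f^{d+1}\ge1$, which only improves the Chernoff estimate.

Apply this to each edge of size at most $l$ and to one fixed $l$-subset of each larger edge. With probability at least $1-\delta'$, in all $k$ forests and for all $d\le h$:

1. each edge of size $l$ lies in at least one set on level $d$;
2. each edge of size at least $l$ lies in at most $\frac32B$ sets on level $d$;
3. each $f\in K$ lies in at most $\frac32B\mu_f^d$ sets on level $d$.

**Correctness.** Fix an edge $e$ of size $l$. Reveal only the random choices that concern the vertices of $e$. These determine which sets contain $e$. If every forest has such a set on level $h$, select the first one in each forest. Each vertex outside $e$ lies in a selected set independently with probability $q^h$. So a selected set contains some $f\in K$ with $|f\setminus e|\ge2$ with probability at most $|K|q^{2h}\le1/2$. Otherwise it nearly isolates $e$, because no $f\in K$ is contained in $e$.

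The forests are independent. Hence the probability that property 1 holds, and yet some edge of size $l$ is nearly isolated by no set on level $h$, is at most $m2^{-k}\le\delta'$. Outside the two failure events considered so far, Lemma 9 places every edge of size $l$ in a member of $\mathcal U$. No member of $\mathcal U$ contains a smaller edge, so Lemma 8 applies to all the calls in line 6. With probability at least $1-\delta'$ they all succeed.

**Round complexity.** Line 4 takes $h\le d^*$ rounds, and line 6 takes $O(r\log2m)$ rounds.

**Query complexity.** If $h\ge1$, the minimality of $h$ gives $q^{-(h-1)}<\sqrt{2m}$. Every $f\in K$ has $l-|f|\le\Delta$, so

$$\mu_f^h=\mu_f\cdot q^{-(h-1)(l-|f|)}\le B(2m)^{\Delta/2}.$$

The bound on $\mu_f^h$ is trivial if $h=0$. By properties 2 and 3, each level up to $h$ of each forest has at most $N=\frac32B^2m(2m)^{\Delta/2}$ positive sets. Line 4 therefore makes at most $khBN$ queries. Lemma 9 and property 2 give

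$$\sum_{U\in\mathcal U}(1+m_U)\le r2^{\Delta+1}k\left(N+\tfrac32Bm\right)\le r2^{\Delta+2}kN.$$

Since $m\le n^r$, it follows that $\log(|\mathcal U|/\delta')\le poly(r,\log n,\log\frac1\delta)$. By Lemma 8, line 6 makes at most $2^{3\Delta/2}m^{1+\Delta/2}\cdot poly(r,\log n,\log\frac1\delta)$ queries. Theorem 7 follows. ■

## References

Dana Angluin and Jiang Chen. Learning a hidden hypergraph. *Journal of Machine Learning Research*, 7:2215–2236, 2006.

Eric Balkanski, Oussama Hanguir, and Shatian Wang. Learning low degree hypergraphs. In *Conference on Learning Theory*, pages 419–420, 2022. Full version: arXiv:2202.09989.

Holger Dell, John Lapinskas, and Kitty Meeks. Nearly optimal independence oracle algorithms for edge estimation in hypergraphs. arXiv:2211.03874, 2022.

William H. Kautz and Richard C. Singleton. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 10(4):363–377, 1964.

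Kitty Meeks. Randomised enumeration of small witnesses using a decision oracle. *Algorithmica*, 81(2):519–540, 2019. arXiv:1509.05572.

Michael Mitzenmacher and Eli Upfal. *Probability and Computing*. Cambridge University Press, 2005.
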